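# The MAP/PH/s+G Call Center Model: Minimal Order and Solvability by Quadratures

Claude

*Autonomous unpublished manuscript*

## Abstract

The waiting time density of the M/M/s+G queue is an explicit function of the patience distribution. Queues with Markovian Arrival Process (MAP) input or phase-type (PH) service times are instead solved numerically, through large fluid queues. We show that this difference cannot be removed. For Weibull patience times with any irrational shape parameter, the waiting time density of a MAP/PH/s+G queue can be written with finitely many algebraic operations, exponentials and integrals if and only if arrivals are Poisson and service times are exponential. No other queue in the class therefore has such a formula valid for all patience distributions.

For the same patience times, and under two nondegeneracy conditions that hold for almost every MAP, we also find the least order of an algebraic differential equation for the density. It is

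$$m\binom{s+p-2}{p-1}+r\binom{s+p-1}{p-1}-1,$$

where $m$ and $p$ are the minimal orders of the arrival process and the service time, and $r$ is the rank of the reduced arrival matrix. Under the first condition, the abandonment probability has no closed form as a function of a time-out, except in the M/M/s+G queue. When the arrival matrix is nonsingular, first passage time transforms have none as functions of the initial level, even in that queue.

## 1 Introduction

A caller who waits too long hangs up, and the distribution of this patience time strongly affects call center performance. The standard model for studying the effect is the M/M/s+G queue. Let $\lambda$ be the arrival rate, $\mu$ the service rate, and $g(x)$ the probability that a patience time exceeds $x$. Baccelli and Hebuterne [2] showed that the offered waiting time has density

$$f(x)=f(0+)\exp\Big(\lambda\int_0^x g(u)\,du-s\mu x\Big),\qquad x>0. \tag{1}$$

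Brandt and Brandt [6] allowed state-dependent rates, and Zeltyn and Mandelbaum [23] built many-server asymptotics on (1). Data such as those of Brown et al. [8] do not support exponential service times or a constant arrival rate. One would therefore like an analogue of (1) for PH service times and for MAPs, which are dense among point processes by Asmussen and Koole [1].

No such analogue is known. For one server, Baccelli, Boyer, and Hebuterne [3] work with integral equations. For constant patience times, matrix formulas are given by Choi, Kim, and Zhu [10], Kawanishi and Takine [18], and Swensen [21].

Gursoy, Mehr, and Akar [14] represent the MAP/M/s+G queue as a continuous feedback fluid queue in the sense of Scheinhardt, Van Foreest, and Mandjes [20]. They compute its stationary and first passage time distributions after discretizing the patience distribution. He and Wu [15] treat PH service times with multi-layer fluid queues. They use the count-server-for-phase description of Ramaswami [19], whose size grows like $s^{p-1}$ for $p$ service phases.

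These works leave two questions. Is there a formula like (1) beyond the M/M/s+G queue? If not, is there at least a much smaller exact model?

In this paper, we answer both. A formula or model for general patience times must in particular handle Weibull patience times with an irrational shape parameter. For these we prove the following.

* **Closed forms.** Among all MAP/PH/s+G queues, only the M/M/s+G queue has a waiting time density expressible by quadratures (Theorem 1(b)).
* **Minimal order.** Suppose that there is no pole-zero cancellation between arrivals and services, and that the reduced phase generator of the MAP is nonderogatory. Then the density satisfies a linear differential equation of the order $N$ displayed in the abstract, and no algebraic differential equation of lower order. For $N\ge2$, this holds even if the coefficients are built from quadratures and from solutions of linear equations of order below $N$ (Theorem 1(c)). In this sense the growth of the state space is a property of the queue itself.
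* **Abandonment probability.** Suppose that there is no cancellation and that patience is truncated at a time-out $b$. The abandonment and zero wait probabilities are expressible by quadratures in $b$ only for the M/M/s+G queue (Theorem 2).
* **First passage times.** If the arrival matrix is nonsingular, the first passage time transforms of the virtual and actual waiting times are never expressible by quadratures in the initial level (Theorem 3).

Under diagonalizability assumptions, the results also hold for integer shapes of at least two, and for exponential patience times at all but countably many rates. They concern finite exact expressions and do not restrict infinite series or approximations.

Galois theory has been used to classify quarter-plane walks by Dreyfus et al. [11] and reflected Brownian motions by Bousquet-Mélou et al. [5]. Brockett [7] studied the Lie algebra generated by a linear system and its feedback matrix, and we use the standard eigenvector tests for minimality of a linear system; see Kailath [17]. The main new step is to prove that the fluid equations of every MAP/PH/s+G queue become irreducible once explicit redundancies are removed.

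Section 2 collects the Galois theory. Section 3 constructs the minimal model and proves the stationary results. Section 4 treats first passage times, Section 5 gives examples, and Section 6 concludes.

## 2 Differential Galois Groups

Vectors are rows unless they are called columns, and matrices act on the right. Our differential fields consist of meromorphic functions on a disc centered on the positive real axis. The disc may be replaced by a smaller one whenever convenient.

A field is of **class $\ell$** if it is obtained from $\mathbb C$ in finitely many steps. Each step adjoins, together with its derivatives, a function that

* is algebraic over the current field, or
* has its derivative in the current field, or
* solves a homogeneous linear differential equation of order at most $\ell$ over the current field.

Fields of class 1 and their elements are called **Liouvillian**. These are the functions expressible by quadratures. Arbitrary constants are allowed, so normalizing constants and unknown boundary values are free.

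We use three groups of classical facts.

**(F1)** (Van der Put and Singer [22, Ch. 1].) Let $Z$ be an invertible matrix solution of $Z'=ZM$, where $M$ has entries in a differential field $K$. The differential automorphisms of the Picard–Vessiot extension $K(Z)/K$ act by $Z\mapsto\sigma Z$. The constant matrices $\sigma$ form an algebraic group $G$, the Galois group, whose fixed field is $K$. If $K_1/K$ is a Picard–Vessiot or finite Galois extension, then the group over $K_1$ is a closed normal subgroup of $G$. The corresponding quotient is a quotient of the group of $K_1/K$.

**(F2)** (Chevalley; see Borel [4, §§5, 7].) Every algebraic subgroup of $GL_n$ is the stabilizer of a line in a direct sum of tensor products of $\mathbb C^n$ and its dual. For any Lie algebra $\mathfrak g$ of matrices, $[\mathfrak g,\mathfrak g]$ is the Lie algebra of a connected algebraic group.

**(F3)** If $\mathfrak g$ acts irreducibly on $\mathbb C^n$, $n\ge2$, then $[\mathfrak g,\mathfrak g]$ is semisimple and irreducible (Humphreys [16, §19.1]). If $\mathfrak g$ also contains a matrix of rank one, then $[\mathfrak g,\mathfrak g]$ is $\mathfrak{sl}_n$ or $\mathfrak{sp}_n$ (Cartan; see Guillemin, Quillen, and Sternberg [13]). These two algebras are irreducible on every symmetric power of $\mathbb C^n$ and have no nontrivial representation of dimension below $n$. Their groups are transitive on nonzero vectors (Fulton and Harris [12]).

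The patience distributions that we test are Weibull with possible balking:

$$g(x)=g_0\exp(-\gamma x^\theta),\qquad 0<g_0\le1,\quad \gamma,\theta>0. \tag{2}$$

Put $K=\mathbb C(x,x^\theta,g)$ if $\theta\neq1$, and $K=\mathbb C(g)$ if $\theta=1$. This field is Liouvillian. For constant matrices $A$ and $B$, consider

$$Z'=Z\,(A+g(x)B),\qquad Z(0)=I. \tag{3}$$

**Lemma 1.** *Let $\mathfrak g$ be the Lie algebra generated by $A$ and $B$. Assume one of the following:*

1. *$\theta$ is irrational;*
2. *$\theta\ge2$ is an integer and $A$ is diagonalizable;*
3. *$\theta=1$, $B$ is diagonalizable, and $\gamma$ lies outside a countable set determined by $A$ and $B$.*

*Then the Galois group of (3) over $K$ contains the connected group with Lie algebra $[\mathfrak g,\mathfrak g]$.*

*Proof.* By (F2), the Galois group is the stabilizer of a line $\mathbb Cw$ in a tensor space. We let matrices and Lie algebra elements act on this space in the natural way. It suffices to show that $[\mathfrak g,\mathfrak g]$ preserves $\mathbb Cw$. The ratios of the entries of $wZ$ are fixed by the Galois group, so they lie in $K$.

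*Cases 1 and 2.* Let $k=\mathbb C(x,x^\theta)$ and $h=\gamma\theta x^{\theta-1}$, so that $g'=-hg$. We claim that, for $c\in\mathbb C$ and integers $j\ge0$:

(i) $u'=(jh+c)u$ has no nonzero solution in $k$ unless $j=c=0$;

(ii) $u'=(h+c)u+\varphi$ has no solution in $k$ if $\varphi$ is a nonzero polynomial in Case 1, or a nonzero constant in Case 2.

In Case 2 we have $k=\mathbb C(x)$, and (i) holds because $u'/u$ vanishes at infinity. A solution in (ii) has no poles, so it is a nonzero polynomial. The term $hu$ then has larger degree than all the others, which is impossible.

In Case 1, $t=x^\theta$ is transcendental over $\mathbb C(x)$, and $h=\gamma\theta t/x$. As a rational function of $t$, the quotient $u'/u$ has a finite value at $t=\infty$. This value is a rational function of $x$ vanishing at infinity, which gives (i).

For (ii), a monic irreducible polynomial in $\mathbb C(x)[t]$ that divides its own derivative must equal $t$. Comparing pole orders shows that $u$ is a Laurent polynomial in $t$. Its highest exponent is $-1$, because the top term of $hu$ must cancel against $\varphi$. Its lowest term $u_it^i$, with $i\le-1$, then satisfies $(u_it^i)'=c\,u_it^i$. By (i) this term is constant, which is absurd.

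It follows from (i) that $g$ is transcendental over $k$. Otherwise the norm of $1/g$ would solve $u'=jhu$ for some $j\ge1$.

Write $A=A_s+A_n$ with commuting semisimple and nilpotent parts. The matrix $\hat Z=Ze^{-xA_n}$ satisfies

$$\hat Z'=\hat Z(A_s+gB(x)),\qquad B(x)=e^{xA_n}Be^{-xA_n}.$$

Here $B(x)$ is polynomial, and constant in Case 2. The vector $w\hat Z$ is proportional to a vector $v=\sum_jv_jg^j$ with coprime entries in $k[g]$. Thus $v_0\ne0$ and

$$v'=v(A_s+gB(x))-\rho v$$

for some $\rho\in K$. Coprimality gives $\rho=\sum_j\rho_jg^j\in k[g]$.

The coefficient of $g^0$ gives $v_0'=v_0(A_s-\rho_0)$. Apply (i) to the ratios of the nonzero coordinates of $v_0$ in an eigenbasis of $A_s$. After dividing $v$ by an element of $k$, we find that $v_0$ is a constant eigenvector with eigenvalue $\rho_0$.

Denote reduction modulo $v_0$ by a bar. The coefficient of $g^1$ gives

$$\bar v_1'=\bar v_1(h+A_s-\rho_0)+\overline{v_0B(x)}.$$

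By (ii), applied in an eigenbasis, the last term vanishes. Hence $B(x)$ preserves $\mathbb Cv_0$ and acts on the quotient. The first nonzero $\bar v_j$ would now satisfy $\bar v_j'=\bar v_j(jh+A_s-\rho_0)$, contrary to (i). So $w\hat Z$ is proportional to $v_0$. Continuing along the real axis to $x=0$ gives $\mathbb Cw=\mathbb Cv_0$.

This line is preserved by $A_s$ and all $B(x)$, and hence by all $e^{xA}Be^{-xA}$. These matrices generate an ideal of codimension at most one in $\mathfrak g$, and that ideal contains $[\mathfrak g,\mathfrak g]$.

*Case 3.* Let $\hat A$ be the block diagonal part of $A$ with respect to the eigenspaces of $B$. Exclude those $\gamma$ that lie in the rational span of the eigenvalues of $A$ and $\hat A$.

As before, $wZ$ is proportional to $v=\sum_{j=0}^qv_jg^j$ with coprime entries. Now the $v_j$ are constant, $v_0,v_q\ne0$, and

$$v'=v(A+gB)-(\rho_0+\rho_1g)v.$$

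The extreme coefficients give $v_0A=\rho_0v_0$ and $v_qB=\rho_1v_q$. Projecting the coefficient of $g^q$ onto the $\rho_1$-eigenspace of $B$ gives $v_q\hat A=(\rho_0-q\gamma)v_q$. Thus $q\gamma$ is an integer combination of eigenvalues of $A$ and $\hat A$, which forces $q=0$. Both $A$ and $B$ then preserve $\mathbb Cw$. ∎

**Lemma 2.** *Suppose that the Galois group of (3) over $K$ contains a connected algebraic group $H$ with $H=[H,H]$. Let $F$ be a field of class $\ell$. Assume that $\ell=1$, or that $H$ is $SL_n$ or $Sp_n$ and $\ell<n$. Then $F$ and $K$ lie in a differential field over which the Galois group still contains $H$.*

*Proof.* Starting from $K$, repeat the steps that build $F$, each time adjoining all conjugates or a full set of solutions. The group of each step is finite, additive, or a subgroup of $GL_\ell$. By (F1), it suffices to show that $H$ maps trivially to every quotient of such a group.

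This is clear for finite and abelian groups. In the remaining case, a nontrivial homomorphism would embed $\mathfrak{sl}_n$ or $\mathfrak{sp}_n$ in a quotient of a subalgebra of $\mathfrak{gl}_\ell$. By Levi's theorem it would embed in $\mathfrak{gl}_\ell$, contrary to (F3). ∎

## 3 The MAP/PH/s+G Queue and Its Stationary Solution

### 3.1 The Fluid Equations

Customers arrive according to $MAP(C,D)$, where $D\neq0$ and $E=C+D$ is an irreducible generator with stationary vector $\alpha$. The arrival rate is $\lambda=\alpha D\mathbf 1$, where $\mathbf 1$ is a column of ones.

There are $s$ servers, and service is in order of arrival. Service times are $PH(\beta,T)$ with $\beta\mathbf 1=1$, mean $1/\mu$, and $T^0=-T\mathbf 1$. After deleting unused phases, $T+T^0\beta$ is irreducible. Patience times have survival function $g$ and finite mean. Service times, patience times and the arrival process are mutually independent. Customers who find an idle server are served, and nobody abandons during service.

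Stationary quantities are long-run averages for an initially empty system with arrival phase distribution $\alpha$. They exist by regeneration, since the system is empty whenever the infinite-server queue that holds each customer for its patience plus service time is empty.

Let $\mathcal M$ and $\mathcal S$ be the spaces of vectors indexed by the arrival and service phases. Let $\mathcal S_k$ be the $k$th symmetric power of $\mathcal S$. Its monomial basis records how many of $k$ servers are in each phase. The start, progress and completion of a service are described by three maps:

$$\begin{aligned}
\beta&:\mathcal S_{s-1}\to\mathcal S_s,& w&\mapsto w\beta,\\
T_s&:\mathcal S_s\to\mathcal S_s,& w_1\cdots w_s&\mapsto\textstyle\sum_i(w_iT)\prod_{j\ne i}w_j,\\
\partial&:\mathcal S_s\to\mathcal S_{s-1},& w_1\cdots w_s&\mapsto\textstyle\sum_i(w_iT^0)\prod_{j\ne i}w_j.
\end{aligned}$$

We omit identity factors in tensor products.

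Let $V(t)$ be the virtual waiting time. If $V(t)=x>0$, one server becomes available at time $t+x$. We record the arrival phase at time $t$ and the phases of the other $s-1$ servers at time $t+x$. The level decreases at unit rate, and these server phases remain fixed. An arrival joins with probability $g(x)$. It then causes a jump equal to the time from $t+x$ until the next service completion.

Let $y_-(x)\in\mathcal M\otimes\mathcal S_{s-1}$ be the rate of downcrossings of $x$, classified by these phases. It is also the stationary density of $V$. Let $y_+(x)\in\mathcal MD\otimes\mathcal S_s$ be the rate of jumps across $x$, classified by the new arrival phase and by the phases of all servers at time $t+x$.

As in [14], regard a jump as an ascent at unit speed, during which only the servers evolve. Balance of crossing rates gives

$$y_-'=-y_-E+g\,y_-D-y_+\partial,\qquad y_+'=g\,y_-D\beta+y_+T_s,\qquad y_-\mathbf 1=y_+\mathbf 1. \tag{4}$$

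With $y=(y_-,y_+)$, the differential equations read $y'=y(A+gB)$, where

$$yA=(-y_-E-y_+\partial,\;y_+T_s),\qquad yB=(y_-D,\;y_-D\beta).$$

Define a column $\mathbf d$ by $y\mathbf d=y_-D\mathbf 1$. The offered waiting time $W$ of an arriving customer has density

$$f(x)=y(x)\mathbf d/\lambda,\qquad x>0.$$

The waiting time density of served customers is a constant multiple of $gf$.

### 3.2 Removal of Redundant Phases

The representations of the arrival process and the service time may be redundant, and we reduce them in the usual way; see Buchholz and Telek [9]. Let $\mathcal M^1$ be the smallest subspace containing $\alpha$ and invariant under $C$ and $D$. Let $\mathcal M^0$ be its largest invariant subspace annihilated by $\mathbf 1$. Define $\mathcal S^1$ and $\mathcal S^0$ in the same way from $\beta$ and $T$.

Every probabilistic object used below passes to the quotients $\mathcal M^1/\mathcal M^0$ and $\mathcal S^1/\mathcal S^0$. To see this, fix the arrival epochs, the patience times, and the epochs at which services start and end. These data determine $V$. The joint density of the data and the current phases is a tensor product with the following factors.

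* The arrival factor is the initial vector times a product of matrices $e^{uC}$ and $D$. At an arrival epoch the product ends with $D$.
* A service in progress contributes $we^{uT}$, and a completed service contributes the scalar $we^{uT}T^0$. Here $w$ is $\beta$ or the initial vector of that server.

Now integrate over the data. The vectors $y_\pm$ lie in the spaces built from $\mathcal M^1$ and $\mathcal S^1$. Phase transition matrices between epochs defined by the data preserve these spaces. They also preserve the span of the tensors with a factor in $\mathcal M^0$ or $\mathcal S^0$. Columns of expected values of functions of the data annihilate that span.

From now on, $\mathcal M$ and $\mathcal S$ denote the complexified quotients. Put

$$m=\dim\mathcal M,\qquad r=\dim\mathcal MD,\qquad p=\dim\mathcal S,\qquad n_k=\dim\mathcal S_k=\binom{k+p-1}{p-1}.$$

Thus $m=1$ exactly for Poisson arrivals, and $p=1$ exactly for exponential service times. The eigenvalues of $T_s$ have negative real parts. Those of $-E$ have positive real parts, apart from a simple eigenvalue $0$.

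Let $Y^+=(\mathcal M\otimes\mathcal S_{s-1})\oplus(\mathcal MD\otimes\mathcal S_s)$, and let $Y^0$ be the hyperplane $y_-\mathbf 1=y_+\mathbf 1$. Both $A$ and $B$ preserve $Y^0$. Factor $B=\Gamma\Lambda$ through $U=\mathcal MD\otimes\mathcal S_{s-1}$, with

$$y\Gamma=y_-D,\qquad u\Lambda=(u,u\beta).$$

The resolvent of $A$ is

$$y(\zeta-A)^{-1}=\Big(\big(y_--y_+(\zeta-T_s)^{-1}\partial\big)(\zeta+E)^{-1},\;y_+(\zeta-T_s)^{-1}\Big). \tag{5}$$

Consequently the transfer function separates into an arrival factor and a service factor:

$$\Phi(\zeta):=\Lambda(\zeta-A)^{-1}\Gamma=X(\zeta)\otimes(I-P(\zeta)), \tag{6}$$

where

$$X(\zeta)=(\zeta+E)^{-1}D,\qquad P(\zeta)=\beta(\zeta-T_s)^{-1}\partial.$$

In the original representation, $T_s+\partial\beta$ is the irreducible generator of $s$ servers working without interruption. The matrix $P(0)$ is the irreducible stochastic matrix of that process at completion epochs, and we write $\pi$ for its stationary vector. For $\operatorname{Re}\zeta>0$, the absolute row sums of $P(\zeta)$ are below one, so $I-P(\zeta)$ is invertible.

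Call the queue **regular** if $X(\zeta)$ is nonsingular on $\mathcal MD$ at every eigenvalue $\zeta$ of $T_s$. This is the absence of cancellation mentioned in the introduction. It holds whenever $D$ is nonsingular. Since

$$\alpha DX(\zeta)\mathbf 1<0\qquad\text{for real }\zeta<0, \tag{7}$$

it also holds for PH renewal arrivals, which have $r=1$, whenever $T$ has real eigenvalues.

Finally, let $Y^u$ be the largest $A$-invariant subspace of $Y^0$ annihilated by $\Gamma$. Define

$$Y=Y^0/Y^u,\qquad N=\dim Y.$$

The maps $A$, $B$ and $\mathbf d$ are well defined on $Y$.

### 3.3 Irreducibility of the Reduced Model

We first treat arrivals and services separately.

**Lemma 3.**

(a) *The subspace $\mathcal MD$ generates $\mathcal M$ under $E$, and $D$ annihilates no eigenvector of $E$. The family $X(\zeta)$ is irreducible on $\mathcal MD$.*

(b) *The subspace $\mathcal S_{s-1}\beta$ generates $\mathcal S_s$ under $T_s$, and $\partial$ annihilates no eigenvector of $T_s$. The family $P(\zeta)$ is irreducible on $\mathcal S_{s-1}$.*

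*Proof.* A nonzero subspace of $\mathcal M$ invariant under $E$ and $D$ is not annihilated by $\mathbf 1$. The projector $\mathbf 1\alpha$ is a polynomial in $E$. So the subspace contains $\alpha$ and equals $\mathcal M$. This irreducibility gives the first two assertions of (a).

If $L\subset\mathcal MD$ is nonzero and invariant under all $X(\zeta)$, it is invariant under all $E^jD$. Then $\sum_jLE^j$ is invariant under $E$ and $D$, and so equals $\mathcal M$. Applying $D$ gives $L=\mathcal MD$.

A nonzero subspace of $\mathcal S$ invariant under $T$ and $T^0\beta$ is not annihilated by $T^0=-T\mathbf 1$. It therefore contains $\beta$ and equals $\mathcal S$. Since $T^0\beta$ has rank one, (F3) shows that the induced maps $T_s$ and $\partial\beta$ act irreducibly on $\mathcal S_s$; this is trivial if $p=1$. Part (b) now follows as in (a), because the map $\beta$ is injective and $\partial$ is surjective. ∎

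A tensor product of irreducible families with a common parameter need not be irreducible. The next lemma uses positivity to separate the two factors of (6). Let $\Pi=\mathbf 1\alpha D/\lambda$, a projector of rank one.

**Lemma 4.** *The associative algebra $\mathcal R$ generated by $I$ and the matrices $\Phi(\zeta)$ contains $\Pi\otimes I$.*

*Proof.* We work in the original representation, since the conclusion passes to the reduced one. The residue of $\Phi$ at zero is $\lambda\Pi\otimes(I-P(0))$. Taking its spectral projector for the nonzero eigenvalues gives

$$\Pi\otimes(I-\mathbf 1\pi)\in\mathcal R.$$

It remains to show that $\Pi\otimes\mathbf 1\pi\in\mathcal R$.

*The service factor.* For $\nu\ge1$, let $-\rho(\nu)$ be the Perron root of $T_s+\nu^{-1}\partial\beta$, with positive right eigenvector $k$. This root exceeds the spectral abscissa of $T_s$. Hence $\rho$ is bounded and analytic, with $\rho(1)=0$ and $\rho(\nu)>0$ for $\nu>1$. The matrix $P(-\rho)\ge P(0)$ is irreducible and satisfies $P(-\rho)\beta k=\nu\beta k$. Its Perron root is therefore $\nu$.

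*The arrival factor.* Let $\chi(z)$ be the Perron root of $C+zD$. For $z>0$ it is simple and analytic, with $\chi'>0$ and $\chi(1)=0$. It is unbounded because it is convex in $\log z$. Define $z=z(\nu)$ by $\chi(z)=\rho(\nu)$. This function is bounded and analytic.

Let $\nu>1$. The nonzero eigenvalues of $(\rho-E)^{-1}D$ are $1/(z'-1)$, where $z'$ runs with multiplicity over the zeros of $\det(\rho-C-z'D)$. The zero $z'=z$ is simple because $\chi'(z)>0$. Every zero satisfies $\rho\le\chi(|z'|)$, and hence $|z'|\ge z$.

*The product.* The matrix

$$\Phi(-\rho)=(\rho-E)^{-1}D\otimes(P(-\rho)-I)$$

has the eigenvalue $\tau=(\nu-1)/(z-1)$, which exceeds one for large $\nu$. We claim that it is then simple. Suppose that $\tau=(\nu'-1)/(z'-1)$ for an eigenvalue $\nu'$ of $P(-\rho)$. Then

$$z\le|z'|=\Big|1-\frac1\tau+\frac{\nu'}\tau\Big|\le1-\frac1\tau+\frac\nu\tau=z.$$

Equality forces $\nu'=\nu$ and $z'=z$, which proves the claim.

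The spectral projector for $\tau$ thus belongs to $\mathcal R$ for all large $\nu$. It is the tensor product of $h_z\alpha_zD/(\alpha_zDh_z)$ and the Perron projector of $P(-\rho)$, where $\alpha_z$ and $h_z$ are the left and right Perron vectors of $C+zD$. This expression is analytic on $[1,\infty)$, and $\mathcal R$ is a linear space. So its value $\Pi\otimes\mathbf 1\pi$ at $\nu=1$ belongs to $\mathcal R$. ∎

**Proposition 1.** *The pair $(A,B)$ acts irreducibly on $Y$. Moreover,*

$$mn_{s-1}\le N\le mn_{s-1}+rn_s-1, \tag{8}$$

*with equality on the right if the queue is regular. In particular, $N=1$ if and only if $m=p=1$.*

*Proof.* **Step 1: the family $\Phi(\zeta)$ is irreducible on $U$.** Restrict $\zeta$ to a small interval $(0,\varepsilon)$. By analyticity this does not change the span of any of the three families. On this interval $I-P(\zeta)$ is invertible, and $\Pi X(\zeta)\Pi$ is a nonzero multiple of $\Pi$.

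Let $L$ be an invariant subspace and let $0\ne u\in L$. By Lemma 3(a), the columns $X(\zeta_1)\cdots X(\zeta_j)\mathbf 1$ span the dual of $\mathcal MD$. Hence some vector

$$u\,\Phi(\zeta_1)\cdots\Phi(\zeta_j)(\Pi\otimes I)$$

is nonzero. It lies in $L$ by Lemma 4, so $L_1=\{w:\alpha D\otimes w\in L\}$ is nonzero.

Applying $\Phi(\zeta)(\Pi\otimes I)$ shows that $L_1$ is invariant under $P(\zeta)$. By Lemma 3(b), $L_1=\mathcal S_{s-1}$. Then $L$ contains every space $\alpha DX(\zeta_1)\cdots X(\zeta_j)\otimes\mathcal S_{s-1}$, and these spaces span $U$.

**Step 2: $U\Lambda$ generates $Y^0$ under $A$.** Consider the annihilator of the generated subspace in the dual of $Y^+$. An eigenvector $(\varphi_-,\varphi_+)$ of $A$ in this annihilator satisfies

$$-E\varphi_-=\zeta\varphi_-,\qquad(\zeta-T_s)\varphi_+=-\partial\varphi_-,\qquad\varphi_-+\beta\varphi_+=0\ \text{ on }U.$$

If $\varphi_-=0$, Lemma 3(b) gives $\varphi_+=0$. So $\varphi_-\ne0$, the number $\zeta$ is an eigenvalue of $-E$, and $(I-P(\zeta))\varphi_-=0$ on $U$.

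If $\operatorname{Re}\zeta>0$, then $\varphi_-$ vanishes on $U$, and by Lemma 3(a) it vanishes identically. Therefore $\zeta=0$ and $\varphi_-=\mathbf 1\otimes\varphi_1$ with $P(0)\varphi_1=\varphi_1$. The eigenvector is thus a multiple of $(\mathbf 1,-\mathbf 1)$. By (5), the eigenvalue $0$ of $A$ is semisimple, so the annihilator is exactly this line.

**Step 3: irreducibility.** Let $L\subset Y$ be nonzero and invariant under $A$ and $B$. By the definition of $Y^u$, we have $L\Gamma\ne0$. Since $L\Gamma\Lambda\subset L$, the space $L\Gamma$ is invariant under $\Phi(\zeta)$. Step 1 gives $L\Gamma=U$. Hence $L$ contains $U\Lambda$, and Step 2 gives $L=Y$.

**Step 4: the dimension.** Let $y$ be an eigenvector of $A$ with eigenvalue $\zeta$. If $\operatorname{Re}\zeta\ge0$, then $y_+=0$, and $y\Gamma\ne0$ by Lemma 3(a). Thus $Y^u$ lies in the spectral subspace of the open left half-plane. That subspace has dimension $rn_s$ and codimension $mn_{s-1}-1$ in $Y^0$.

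If $\operatorname{Re}\zeta<0$, then $y_+$ is an arbitrary nonzero element of $\mathcal MD\otimes\ker(\zeta-T_s)$, and

$$y\Gamma=-y_+\big(X(\zeta)\otimes\partial\big).$$

For a regular queue this is nonzero by Lemma 3(b), so $Y^u=0$.

In general, $T$ has a real eigenvalue on $\mathcal S$, because the abscissa of convergence of the service time transform is a pole. So $T_s$ has an eigenvector $w$ with a real eigenvalue. For $y_+=\alpha D\otimes w$, (7) gives $y\Gamma\ne0$. Hence $\dim Y^u<rn_s$, which proves (8).

Finally, $N=1$ forces $m=1$. The queue is then regular, and $N=n_{s-1}+n_s-1$ equals one exactly when $p=1$. ∎

A matrix is *nonderogatory* if each of its eigenspaces is one-dimensional. By minimality, $T$ is nonderogatory on $\mathcal S$. The matrix $E$ is nonderogatory on $\mathcal M$ if it has distinct eigenvalues, as for birth-and-death modulation. By Lemma 3(a), it is also nonderogatory when $r=1$.

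**Proposition 2.** *Suppose that the queue is regular, $E$ is nonderogatory on $\mathcal M$, and $N\ge2$. Let $\mathfrak g$ be the Lie algebra generated by $A$ and $B$ on $Y$. Then $[\mathfrak g,\mathfrak g]$ is $\mathfrak{sl}_N$ or $\mathfrak{sp}_N$.*

*Proof.* By (F3), it suffices to find an element of rank one. If $mn_{s-1}=1$, then $B$ is such an element.

Otherwise, order complex numbers by $\operatorname{Re}\zeta+\varepsilon\operatorname{Im}\zeta$ for a small generic $\varepsilon$. Let $\zeta_+$ and $\zeta_-$ be the largest and smallest eigenvalues of $A$ on $Y$. Then $\zeta_+$ is an eigenvalue of $-E$, and it is zero only if $m=1$. Also $\zeta_-=s\sigma$, where $\sigma$ is the smallest eigenvalue of $T$.

Let $R_\pm$ be the leading Laurent coefficients of $(\zeta-A)^{-1}$ at $\zeta_\pm$. The exponential polynomial $e^{xA}Be^{-xA}$ takes values in $\mathfrak g$, so all its coefficients lie in $\mathfrak g$. The exponent $\zeta_+-\zeta_-$ arises from only one pair of eigenvalues. Taking the highest possible power of $x$ for this exponent gives $R_+BR_-\in\mathfrak g$. We show that this matrix has rank one.

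By (5), the range of $R_+$ is $\{(v\otimes w,0):w\in\mathcal S'\}$, where $v$ spans the relevant eigenspace of $E$. Here $\mathcal S'=\mathcal S_{s-1}$ if $\zeta_+\neq0$, and $\mathcal S'=\{w:w\mathbf 1=0\}$ if $\zeta_+=0$. After applying $B$, the second component is $vD\otimes w\beta$, with $vD\ne0$.

The matrix $e^{xT_s}$ is the $s$th symmetric power of $e^{xT}$. Since $\sigma$ is extreme, the leading coefficient of $(\zeta-T_s)^{-1}$ at $s\sigma$ is a nonzero multiple of the $s$th symmetric power of the leading coefficient of $(\zeta-T)^{-1}$ at $\sigma$. The latter has rank one. Regard elements of $\mathcal S_s$ as polynomials on columns. The kernel of this symmetric power then consists of the polynomials that vanish at the right $\sigma$-eigenvector $k$ of $T$.

By (5), $(v\otimes w,0)BR_-$ is therefore a fixed nonzero vector multiplied by $w(k)\,\beta k$. Minimality gives $\beta k\ne0$. It remains to find $w\in\mathcal S'$ with $w(k)\ne0$, which is immediate if $\zeta_+\ne0$.

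If $\zeta_+=0$, then $s,p\ge2$. The column $k$ is not proportional to $\mathbf 1$, because the columns $T^j\mathbf 1$ span a space of dimension $p$. Choose $u\in\mathcal S$ with $u\mathbf 1=0$ and $uk\ne0$, and take $w=u^{s-1}$. ∎

### 3.4 The Waiting Time Density

We call a patience distribution **admissible** if it has the form (2) and one of the following holds.

* **(P1)** The shape $\theta$ is irrational.
* **(P2)** The shape $\theta\ge2$ is an integer, and $E$ and $T$ are diagonalizable.
* **(P3)** The shape is $\theta=1$, the matrix $D$ is diagonalizable, and $\gamma$ lies outside a countable set.

The set in (P3) is the union of the exceptional sets of Lemma 1 for the systems used below. It depends on $C,D,\beta,T,s$ and, in Section 4, on the transform argument.

Under (P2), $A$ is diagonalizable, since it is block triangular with diagonalizable blocks whose spectra are disjoint. Under (P3), $\Lambda\Gamma=D\otimes I$ is invertible and diagonalizable on $U$, so $B=\Gamma\Lambda$ is diagonalizable. Lemma 1 therefore applies in all three cases.

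**Theorem 1.** *Consider any MAP/PH/s+G queue, and let $N$ be as in Proposition 1.*

(a) *For every patience distribution with finite mean, $f=y\mathbf d/\lambda$, where $y$ solves the $N$-dimensional system $y'=y(A+gB)$ on $Y$.*

(b) *If the patience distribution is admissible, then $f,f',\dots,f^{(N-1)}$ are linearly independent over every Liouvillian field. In particular, $f$ is Liouvillian if and only if arrivals are Poisson and service times are exponential.*

(c) *Suppose in addition that the queue is regular, $E$ is nonderogatory on $\mathcal M$, and $(m,p)\ne(1,1)$. Then*

$$N=m\binom{s+p-2}{p-1}+r\binom{s+p-1}{p-1}-1,$$

*and $f,f',\dots,f^{(N-1)}$ are algebraically independent over every field of class $N-1$.*

*Proof.* Part (a) was obtained in Sections 3.1 and 3.2. A positive fraction of customers find all servers busy, so $f\not\equiv0$. Hence $f=y(0)Z\mathbf d/\lambda$ with $y(0)\ne0$ in $Y$, where $Z$ solves (3). If $N=1$, then $f$ is given by (1) and is Liouvillian. Assume $N\ge2$.

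Let $H$ be the connected group with Lie algebra $[\mathfrak g,\mathfrak g]$. By Proposition 1 and (F3), it is semisimple and irreducible. By Lemmas 1 and 2, we may enlarge the given Liouvillian field to a field $F$ over which the Galois group contains $H$.

The kernel of $y_0\mapsto y_0Z\mathbf d$ is a proper $H$-invariant subspace of $Y$, and so it is zero. The image $\mathcal F$ is therefore an $N$-dimensional space of functions, spanned by the Galois conjugates of $f$. A linear equation over $F$ satisfied by $f$ is satisfied by all these conjugates, so its order is at least $N$. If $f$ were Liouvillian, then $f'-(f'/f)f=0$ would be an equation of order one over a Liouvillian field. This proves (b).

Under the assumptions of (c), Proposition 2 shows that $H$ is $SL_N$ or $Sp_N$. Lemma 2 now applies to fields of class $N-1$. Every nonzero member of $\mathcal F$ is a conjugate of $f$, and so satisfies any polynomial relation over $F$ among $f,\dots,f^{(N-1)}$.

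Suppose that such a relation is nontrivial. Choose a point where the Wronskian of $\mathcal F$ is nonzero and the coefficients of the relation are finite and not all zero. At that point the vectors $(\varphi,\dots,\varphi^{(N-1)})$, for $0\neq\varphi\in\mathcal F$, fill $\mathbb C^N\setminus\{0\}$. A nonzero polynomial cannot vanish on this set. ∎

By (a), an admissible patience distribution gives a linear equation of order $N$ for $f$ over $K$. The bounds in (b) and (c) are therefore attained.

Part (c) also excludes smaller nonlinear models. Suppose that $n$ functions of $x$ solve a first-order system whose right-hand sides are rational over a field $F$ of class $N-1$. Together with $F$, they generate a differential field of transcendence degree at most $n$ over $F$. If $f$ is algebraic over this field, so are all its derivatives, and (c) gives $n\ge N$.

### 3.5 The Abandonment Probability

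A scalar performance measure might have a closed form even when the density does not. To examine this, we truncate patience at a time-out $b$, so that the survival function is $g(x)$ for $x<b$ and zero afterwards. Let $\Pr\{\mathcal A\}$ denote the abandonment probability.

**Theorem 2.** *Suppose that the queue is regular and $g$ is admissible. Each of $\Pr\{\mathcal A\}$ and $\Pr\{W=0\}$ is a Liouvillian function of $b$ if and only if arrivals are Poisson and service times are exponential.*

*Proof.* Let $Z$ solve (3) on $Y=Y^0$, and put $J(b)=\int_0^bZ(x)\mathbf d\,dx$.

**Step 1: both probabilities are rational in $Z(b)$ and $J(b)$.** Let $\Theta$ be the transition matrix from the phases when $V$ reaches zero to the phases at the start of its next jump. Let $\Psi$ be the transition matrix from an upcrossing of $b$ to the next downcrossing. Neither depends on $b$ or $g$, and

$$y_+(0)=y_-(0)\Theta,\qquad y_-(b)=y_+(b)\Psi. \tag{9}$$

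These conditions determine a solution of (4) on $[0,b]$ up to a factor. Indeed, the expected crossing counts during one excursion from zero solve (4) and satisfy the second condition. By linearity, such a solution exists for every $y_+(0)$. A dimension count shows that these are all the solutions satisfying that condition.

The first condition then says that $y_+(0)$ is fixed by the transition matrix of the phases at the starts of successive excursions. This chain has one recurrent class, because from any state the system can empty with the MAP in any prescribed phase. By Cramer's rule, $y(0)$ is proportional to a nonzero vector $\eta$ with entries in $\mathbb C(Z(b))$.

Counting the arrivals that find $V=0$, $0<V<b$ and $V\ge b$ gives

$$\lambda=y_-(0)c_0+y(0)J(b)+y_+(b)c_1,\qquad\lambda\Pr\{W=0\}=y_-(0)c_0.$$

By Little's law, the mean number of idle servers is

$$s-\lambda(1-\Pr\{\mathcal A\})/\mu=y_-(0)c_2.$$

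Here $c_0$ and $c_2$ are the expected number of arrivals and the expected idle server time during a stay at zero, and $c_1$ is the expected number of arrivals during an excursion above $b$. None of these columns depends on $b$.

Both $\Pr\{W=0\}$ and the mean number of idle servers are positive. Each therefore has the form

$$\frac{\xi_1}{\xi_2+\eta J},\qquad\xi_1,\xi_2\in\mathbb C(Z),\quad\xi_1\ne0.$$

For $N=1$ this is Liouvillian. Let $N\ge2$, and suppose that one of the two probabilities lies in a Liouvillian field $F$. Then

$$\eta J\in F(Z). \tag{10}$$

**Step 2: the Galois group translates $J$.** The matrix $\begin{pmatrix}Z&J\\0&1\end{pmatrix}$ solves (3) with

$$\tilde A=\begin{pmatrix}A&\mathbf d\\0&0\end{pmatrix},\qquad\tilde B=\begin{pmatrix}B&0\\0&0\end{pmatrix}.$$

Lemma 1 applies to this pair. In particular, $\tilde A$ is diagonalizable under (P2), because $\mathbf d$ annihilates the kernel $\{(\alpha\otimes w,0):w\mathbf 1=0\}$ of $A$.

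Let $\tilde{\mathfrak g}$ be the Lie algebra generated by $\tilde A$ and $\tilde B$. The kernel of the projection $\tilde{\mathfrak g}\to\mathfrak g$ is a $\mathfrak g$-invariant space of columns. By Proposition 1, it is zero or all of $\mathbb C^N$.

Suppose that it is zero. Then $[\tilde{\mathfrak g},\tilde{\mathfrak g}]$ is semisimple, and by complete reducibility it annihilates a column $(-c,1)$. Being an ideal, it also annihilates the images $(\mathbf d-Ac,0)$ and $(-Bc,0)$ of this column. Irreducibility gives $Ac=\mathbf d$ and $Bc=0$. Since $\Gamma$ is onto, $\Lambda c=0$. For $u=\alpha D\otimes\pi$ we obtain

$$u\Phi(\zeta)\mathbf 1=u\Lambda(\zeta-A)^{-1}Ac=\zeta\,u\Lambda(\zeta-A)^{-1}c.$$

Let $\zeta\to0$. The right side tends to zero by (5), because $\pi(I-P(\zeta))=O(\zeta)$. By (6), the left side tends to $-\lambda^2\pi P'(0)\mathbf 1>0$. This is a contradiction.

Hence $[\tilde{\mathfrak g},\tilde{\mathfrak g}]=[\mathfrak g,\mathfrak g]\ltimes\mathbb C^N$, which equals its own derived algebra. By Lemmas 1 and 2, for every constant column $w$ there is an automorphism that fixes $F$ and $Z$ and sends $J$ to $J+w$. By (10), $\eta w=0$ for every $w$. This contradicts $\eta\ne0$. ∎

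## 4 Analysis of First Passage Times

Fix a threshold $b>0$. As in [14], let $\kappa$ be either the first time that the virtual waiting time reaches $b$, or the first arrival time of a customer who is served after waiting at least $b$.

Start from $V(0)=a\in(0,b)$ with arrival phase distribution $\alpha$. The other $s-1$ services have prescribed ages at time $a$, which determine a vector $w_0\in\mathcal S_{s-1}$. For fixed $\delta>0$, put

$$\phi(a)=\mathbb E\big[e^{-\delta\kappa}\mid V(0)=a\big].$$

This is the probability of passage before an independent exponential time horizon.

**Theorem 3.** *Suppose that $D$ is nonsingular and the patience distribution is admissible. For either passage time, $\phi$ satisfies a homogeneous linear differential equation of order $N+1$ over $K$, and none of lower order over any Liouvillian field. In particular, $\phi$ is not Liouvillian, even for the M/M/s+G queue.*

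*Proof.* Let $u_-(x)$ be the column of transforms when the level is descending at $x$. Let $u_+(x)$ be the corresponding column when a jump is crossing $x$. Jumps take no time, so for $0<x<b$ the backward equations are

$$u_-'=(E-\delta-gD)u_-+gD\beta u_+,\qquad u_+'=-T_su_+-\partial u_-.$$

The two passage times differ only in the boundary condition at $b$. By Section 3.2, these equations pass to $Y^+$, which has dimension $N+1$.

Let $A_\delta$ be $A$ with $E$ replaced by $E-\delta$. The nonzero column $\psi=(u_-,-u_+)$ satisfies

$$\psi'=-(A_\delta+gB)\psi,\qquad\phi=(\alpha\otimes w_0,0)\,\psi.$$

We claim that $(A_\delta,B)$ is irreducible on all of $Y^+$. The proof of Proposition 1 applies with three simplifications.

* The transfer function is $X(\zeta-\delta)\otimes(I-P(\zeta))$. Its residue at $\delta$ is $\lambda\Pi\otimes(I-P(\delta))$, and $I-P(\delta)$ is invertible. The conclusion of Lemma 4 is therefore immediate, and Step 1 applies on $(\delta,\delta+\varepsilon)$.
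* All eigenvalues of $\delta-E$ have positive real parts. The case $\zeta=0$ in Step 2 does not occur, so $U\Lambda$ generates $Y^+$.
* The matrix $X(\zeta-\delta)$ is nonsingular for $\operatorname{Re}\zeta<0$. By Step 4, $\Gamma$ annihilates no eigenvector of $A_\delta$.

Step 3 now proves the claim. The transposed pair $(-A_\delta^{\mathsf T},-B^{\mathsf T})$ is also irreducible and satisfies the hypotheses of Lemma 1. The proof of Theorem 1(b) applies to it in dimension $N+1\ge2$. ∎

## 5 Examples

### 5.1 Minimal Orders

Table 1 gives $N$ for several queues. All of them are regular and have a nonderogatory $E$. Markov-modulated Poisson processes (MMPPs) are taken with distinct positive rates.

| Arrivals | Service | $m$ | $r$ | $p$ | $s$ | $N$ |
|---|---|---|---|---|---|---|
| Poisson | exponential | 1 | 1 | 1 | any | 1 |
| Erlang-2 | exponential | 2 | 1 | 1 | any | 2 |
| Poisson | Erlang-2 | 1 | 1 | 2 | 1 | 2 |
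| MMPP of [14, §5.2] | exponential | 11 | 11 | 1 | any | 21 |
| Poisson | PH | 1 | 1 | 3 | 100 | 10,200 |
| two-state MMPP | PH | 2 | 2 | 5 | 100 | 18,038,801 |

*Table 1: Minimal order of the waiting time density for admissible patience distributions.*

The arrival process in the fourth row is a superposition of ten identical two-state MMPPs. Its matrix $D$ is diagonal with distinct positive entries, and $E$ is a birth-and-death generator. The Weibull patience time of shape 3 used in [14] is therefore admissible by (P2). For that numerical example, the density satisfies no algebraic differential equation of order below 21 over any field of class 20. In particular, it is not a finite expression in quadratures, Bessel functions and Gauss hypergeometric functions.

More generally, the fluid queue of [14] has $2m$ active phases above level zero for a minimal MAP of order $m$. If $D$ is nonsingular, then $N=2m-1$. The equality of upcrossing and downcrossing rates is thus the only linear redundancy in that construction.

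### 5.2 Erlang-2 Arrivals

Let interarrival times consist of two exponential stages of rate $\omega$, and let service times be exponential. Elimination in (4) gives

$$f''+(s\mu-2\omega)f'+\big(\omega^2g(x)-2\omega s\mu\big)f=0.$$

After removal of an exponential factor, this is a Schrödinger equation with potential $-\omega^2g$. For $g(x)=e^{-\gamma x}$, its integrable solutions are the multiples of

$$e^{(\omega-s\mu/2)x}\,J_\nu\Big(\frac{2\omega}{\gamma}e^{-\gamma x/2}\Big),\qquad\nu=\frac{2\omega+s\mu}{\gamma},$$

where $J_\nu$ is the Bessel function. This is elementary when $\nu-\tfrac12$ is an integer. Particular continuous patience distributions can therefore have closed forms, as piecewise constant $g$ always do. Some restriction on the patience distribution in Theorem 1(b) is necessary.

## 6 Conclusions

The fluid equations of a MAP/PH/s+G queue reduce to an irreducible system whose dimension does not depend on the patience distribution. As a result, the M/M/s+G queue is the only member of this class whose waiting time density is expressible by quadratures for all Weibull patience times. For regular queues with a nonderogatory phase generator and admissible patience, the reduced dimension is also the least size of a differential model with rational right-hand sides and Liouvillian coefficients. Under the assumptions of Theorems 2 and 3, the obstruction extends to the abandonment probability and to first passage time transforms.

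Three questions remain open. The first is whether Theorem 1(c) holds for every regular queue with a derogatory phase generator. The second is to determine all patience distributions for which a given queue has a closed form. The third is whether service times without a rational transform, such as lognormal ones, lead to densities that satisfy no algebraic differential equation at all.
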